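# Proximal BFGS Can Fail to Converge q-Linearly for $\ell_1$-regularized $M$-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal BFGS method for $\ell_1$-regularized problems whose loss has Constant Nullspace Strong Convexity (CNSC). Zhong, Yen, Dhillon and Ravikumar proved q-superlinear convergence when the BFGS matrices share the nullspace of the Hessian. We ask whether their conclusion holds for the usual positive definite initialization, and show that it does not. We construct a smooth CNSC problem with a unique minimizer on which the method, started from the identity, accepts every unit step and converges, but not even q-linearly. Its matrices are unbounded. In a second example, the same failure occurs from starting points and matrices arbitrarily close to the solution and its Hessian.

## 1 Introduction

Sparse statistical models are commonly fitted by solving
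$$\min_w f(w):=\lambda\|w\|_1+\ell(w),\tag{1}$$
where $\ell$ is a smooth convex loss. When features are redundant, the Hessian of $\ell$ is singular, and the standard theory of proximal Newton-type methods [3] does not apply.

Zhong et al. [1] addressed this with the CNSC condition of [2], under which $\ell$ is strongly convex on a subspace $\mathcal T$ and constant along $\mathcal T^\perp$. They showed that the projections of the proximal BFGS iterates onto $\mathcal T$ converge q-superlinearly. Their theorem also requires the BFGS matrices to vanish on $\mathcal T^\perp$, so the nullspace must be supplied to the method. Implementations, including theirs, start from a multiple of the identity. This leads to our question: *does proximal BFGS need to be told the nullspace?*

There are good reasons to think it does not. If $\lambda=0$, the iterates stay in $w_0+\mathcal T$ and the nullspace plays no role. If $\lambda>0$, a Schur complement of the matrix still follows the ordinary BFGS recursion on $\mathcal T$, and the block on $\mathcal T^\perp$ can only decrease. We show, however, that the coupling between the two blocks can accumulate an arbitrarily large false curvature.

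We make two contributions. (a) We give a problem that meets all the hypotheses of [1, Theorem 1] on the loss, on which proximal BFGS started from the identity has unbounded matrices and does not converge q-linearly. (b) We show that an accurate positive definite initialization does not prevent this.

## 2 Proximal Quasi-Newton Method

At $w_t$, with a matrix $B_t\succ0$, the method computes
$$d_t=\arg\min_d\ \nabla\ell(w_t)^Td+\tfrac12d^TB_td+\lambda\|w_t+d\|_1 .$$
It sets $w_{t+1}=w_t+\alpha_td_t$, backtracking from $\alpha_t=1$ until
$$f(w_{t+1})\le f(w_t)+c_1\alpha_t\Delta_t,\qquad \Delta_t=\nabla\ell(w_t)^Td_t+\lambda(\|w_t+d_t\|_1-\|w_t\|_1).$$
The matrix is then given the BFGS update
$$B_{t+1}=B_t-\frac{B_ts_ts_t^TB_t}{s_t^TB_ts_t}+\frac{y_ty_t^T}{y_t^Ts_t},\tag{2}$$
where $s_t=w_{t+1}-w_t$ and $y_t=\nabla\ell(w_{t+1})-\nabla\ell(w_t)$. As in the superlinear analysis of [1], the inner problem is solved exactly, the memory is unlimited, and there is no shrinking. We fix any $\lambda>0$ and $c_1\in(0,\frac12)$.

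## 3 Convergence Analysis

**Definition 1 (CNSC [1, 2]).** The loss $\ell$ satisfies CNSC-$\mathcal T$ if it depends only on the projection of $w$ onto $\mathcal T$, and the eigenvalues of $\nabla^2\ell(w)|_{\mathcal T}$ lie between two positive constants for all $w$.

We write $z_t$ and $z^*$ for the projections of $w_t$ and of the minimizer $w^*$ onto $\mathcal T$.

**Theorem 1 (Failure from the identity).** *There are a $C^\infty$ loss $\ell$ on $\mathbb R^{11}$ and a point $w_0$ with the following properties. The loss has Lipschitz gradient and Hessian and satisfies CNSC-$\mathcal T$ with $\dim\mathcal T^\perp=2$. Problem (1) has a unique minimizer $w^*$. For the method started at $w_0$ with $B_0=I$:*

*(a) for all $t$, the unit step is accepted and $y_t^Ts_t>0$, and $w_t\to w^*$;*

*(b) along a subsequence, $w_{t+1}-w^*=\theta_t(w_t-w^*)$ with $\theta_t\to1$, and*
$$\frac{\|z_{t+1}-z^*\|}{\|z_t-z^*\|}\to1,\qquad \frac{f(w_{t+1})-f(w^*)}{f(w_t)-f(w^*)}\to1,\qquad \frac{s_t^TB_ts_t}{\|s_t\|^2}\to\infty .$$

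The proof is in Appendix B and builds on Appendix A. It has three ingredients.

1. When two consecutive iterates lie on one coordinate axis, the secant equation makes the model exact along that axis. An arbitrarily small change in the loss then determines the direction of the next iterate.
2. A duplicated feature, which gives the first null direction, forces this situation to recur.
3. We use the resulting control to build up false curvature through the second null direction, and then step along the direction where it is large.

**Theorem 2 (Failure of local convergence).** *There is an example on $\mathbb R^6$ with all the properties in Theorem 1, for a suitable $B_0\succ0$ in place of $I$, in which also*
$$\liminf_{t\to\infty}\|B_t-\nabla^2\ell(w^*)\|=0.$$
*Hence, for this one loss, every neighborhood of $(w^*,\nabla^2\ell(w^*))$ contains an initial pair from which (a) and (b) hold.*

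The proof is in Appendix A.6.

In both examples strict complementarity fails and the loss is not analytic. The slow steps are rare, so the theorems do not exclude r-superlinear rates. We leave open whether the failure can occur for quadratic or conditional random field losses, or with a one-dimensional nullspace.

## 4 Related Methods

**Classical BFGS** is locally q-superlinear when the Hessian at the solution is positive definite [4]. Byrd and Nocedal [5] proved boundedness of the matrices and the Dennis–Moré condition for arbitrary steps, provided the relative secant errors with respect to a positive definite matrix are summable. Ge and Powell [6] proved that the matrices converge under unit steps. These conclusions all fail in Theorem 1.

**Proximal quasi-Newton methods** are usually analyzed under assumed eigenvalue bounds on $B_t$ [1, 3, 7]. Theorem 1 shows that even the upper bound does not follow from (2) and CNSC.

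**Regularized proximal Newton methods** converge superlinearly under error bounds [8, 9]. The closest negative result we know is by Lee and Wright [9]. They show that, on degenerate problems, convergence of the approximations to the Hessian does not imply superlinear convergence. That result concerns a condition on general sequences of matrices. Here the matrices are generated by (2), the minimizer is unique, and q-linear convergence fails as well.

**Counterexamples for BFGS** are often built by prescribing gradients along a sequence and interpolating a function [10, 11], and we borrow that technique. The strongly convex example of Liu, Li and Wen [11] has q-order one but remains q-superlinear. From [1] we take the reduced space and the fact that (2) commutes with restriction to a working set. The recursions in Lemma 3 are relaxed Kaczmarz steps [12].

# APPENDIX

## A Convergence Proof

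### A.1 Representing the problem and the matrices

**Reduction to the orthant.** We construct runs for minimizing a smooth convex function $F$ over $w\ge0$, with this constraint replacing the penalty in the inner problem. The *multipliers* of a step are $\nu=\nabla F(w_t)+B_td_t\ge0$.

Given positive weights $\Lambda=(\lambda_i)$, put $\ell(w)=F(w)-\lambda\Lambda^Tw$. Then
$$\ell(w)+\lambda\sum_i\lambda_i|w_i|=F(w)+2\lambda\sum_i\lambda_i\max(-w_i,0).\tag{3}$$
So a run on the orthant with $\nu_i\le2\lambda\lambda_i$ throughout is also a run for (3). For a run with bounded multipliers, this holds when $\lambda$ is large. Replacing $F(w)$ by $F(Sw)/S^2$ with $S$ large then allows any given $\lambda$.

Taking $\lambda_iw_i$ as new variables turns (3) into (1), and turns the matrix $\operatorname{diag}(\lambda_i^2)$ into $I$.

**The design.** Index $\mathbb R^6$ by $1,2,3,4,+,-$, and identify $\pm$ with $\pm1$. Let $\epsilon>0$ be small and $\omega=(1+\epsilon)/2$. Let $p_1,p_2,p_3$ be the standard basis of $\mathbb R^3$, and put $p_4=\omega(p_1+p_2)$ and $p_\pm=0$. Define
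$$p(w)=\sum_iw_ip_i,\qquad Zw=(\mathbf 1^Tw,\ \epsilon p(w))\in\mathbb R^4,\qquad H=Z^TZ .$$
The convex hull of the $p_i$ is a pyramid with apex $p_3$ over the quadrilateral $0,p_1,p_4,p_2$. The row space $\mathcal T$ of $Z$ consists of the vectors $(\psi(p_i))_i$ with $\psi$ affine. We will take $F(w)=\phi(Zw)$, where $\phi(z)$ is a small perturbation of $\frac12\|z\|^2$.

**Coordinates for $B$.** The vector $Zw$ and the pair $(w_+-w_-,w_4)$ together form a coordinate system. Completing the square writes each $B\succ0$ uniquely as
$$B=Z^T\hat BZ+\Gamma^TV^{-1}\Gamma,\qquad \Gamma w=\begin{pmatrix}w_+-w_-+k^Tp(w)\\ w_4+g^Tp(w)\end{pmatrix}+(\mathbf 1^Tw)\,\kappa ,\tag{4}$$
where $\hat B,V\succ0$, $k,g\in\mathbb R^3$ and $\kappa\in\mathbb R^2$. Put $X=\hat B^{-1}-I$.

The *update along $s$* is (2) with $y=Hs$. It depends only on the line spanned by $s$.

**Lemma 1.** *Let $\hat s=Zs\ne0$, $r=\Gamma s$, $\alpha=\hat s^T\hat B\hat s$ and $\Pi=I-\hat s\hat s^T/\|\hat s\|^2$. The update along $s$ gives*
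$$\Gamma'=\Gamma-r\hat s^T\hat BZ/\alpha,\qquad V'=V+rr^T/\alpha,\qquad X'=\Pi X\Pi .$$

*Proof.* The updated quadratic form is $\min_\tau\|w-\tau s\|_B^2+(\hat s^TZw)^2/\|\hat s\|^2$. Put $\tau_0=\hat s^T\hat BZw/\alpha$. The minimum equals
$$\|Zw-\tau_0\hat s\|_{\hat B}^2+\min_\tau\big(\alpha\tau^2+\|\Gamma'w-\tau r\|_{V^{-1}}^2\big).$$
By the Sherman–Morrison formula, the last term is $\|\Gamma'w\|^2_{V'^{-1}}$. The remaining terms form the BFGS update of $\hat B$ with the pair $(\hat s,\hat s)$, whose inverse is $\Pi\hat B^{-1}\Pi+I-\Pi$. ∎

### A.2 Steering the iterates

For $F=\frac12\|Zw\|^2$, the inner problem at $w$ minimizes $\frac12v^TBv-v^T(B-H)w$ over $v\ge0$. Given an index $j$, put
$$\theta=\frac{e_j^T(B-H)w}{B_{jj}},\qquad \nu=\theta Be_j-(B-H)w.\tag{5}$$
We call $w\to\theta e_j$ a *strict step* if $\theta>0$, $\nu_i>0$ for all $i\ne j$, and $\|X\|<1-2c_1$.

In that case $\theta e_j$ solves the inner problem. The step $s$ is nonzero and satisfies the Armijo rule strictly, because $\Delta\le-s^TBs$ and $s^THs\le(1+\|X\|)s^TBs$.

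If $j=\pm$, then $He_j=\mathbf 1$, so $\nu_i=(e_j-e_i)^T(B-H)(w-\theta e_j)$. Put $\xi=V^{-1}\Gamma(w-\theta e_j)$. For bounded $w,\theta$ and small $X$, we get
$$\begin{aligned}\nu_{-j}&=2j\xi_1+O(\|X\|),\\ \nu_i&=(j-k^Tp_i)\,\xi_1-(\delta_{i4}+g^Tp_i)\,\xi_2+O(\|X\|),\qquad i=1,\dots,4.\end{aligned}\tag{6}$$

A *rest state at $j$* is a matrix $B\succ0$ with $Be_j=He_j$. Equivalently, $\Gamma e_j=0$ and $XZe_j=0$. The update along $e_j$ always produces a rest state at $j$, and it leaves such a state unchanged. At a rest state at $\sigma=\pm$, we have $\kappa=(-\sigma,0)$, and we regard $X$ as a $3\times3$ matrix.

A *probe* is a vector $a\ge0$ with $\mathbf 1^Ta=1$ whose support is $\{1\}$, $\{2\}$, $\{3\}$, $\{1,3\}$ or $\{1,4\}$. Each of these is a vertex or an edge of the pyramid.

The *move* with probe $a$ from a rest state $B$ is *legal* if the method for the quadratic, started at $(a,B)$, makes either

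- one strict step $a=e_l\to\theta e_l$, or
- two strict steps $a\to\theta e_l\to\theta\theta'e_l$.

Its *result* is the updated matrix, which is a rest state at $l$. Legality is an open condition, and the result depends continuously on the data.

Finally, a run has *stalled* at time $t$ if $w_{t-1}=\rho'e_j$ and $w_t=\rho e_j$ with $0<\rho<\rho'$, and $\phi(z)=\frac12\|z\|^2$ near the ball $\|z\|\le\|Zw_{t-1}\|$. The rest state of the stall is $B_t$.

**Lemma 2 (Steering).** *Suppose a run has stalled at time $t$ with rest state $\bar B$, and a move from $\bar B$ is legal. We can add a smooth bump to $\phi$, without changing $w_0,\dots,w_t$, so that the run makes one unit step, then carries out the move, and stalls again.*

*The bump can be arbitrarily small in any $C^r$ norm. The new iterates and multipliers can be arbitrarily small, and the matrices and coefficients $\theta$ arbitrarily close to those of the move.*

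*Proof.* Choose $\zeta\in\mathcal T$ such that $\bar Ba+\zeta$ vanishes on the support of $a$ and is positive elsewhere. To find it, take an affine function with the required values on that face of the pyramid. Then add a large multiple of an affine function that vanishes on the face and is positive at the other $p_i$.

Choose $\psi$ with compact support in the shell $\frac12\|Zw_t\|<\|z\|<\|Zw_{t-1}\|$, with $\psi(Zw_t)=0$ and $Z^T\nabla\psi(Zw_t)=\zeta$. Add $\eta\psi$ to $\phi$. By descent, no earlier iterate lies in the shell.

The secant equation now gives $B_tw_t=Hw_t-\frac{\rho}{\rho'-\rho}\eta\zeta$. Hence the next inner problem is exactly
$$\min_{v\ge0}\ \tfrac12v^TB_tv+\eta'\zeta^Tv,\qquad \eta'=\frac{\rho'\eta}{\rho'-\rho}.$$
As $\eta\downarrow0$, we have $B_t\to\bar B$. By strict complementarity, the solution is $\eta'(a+o(1))$ and has the same support as $a$. The ratio of the actual decrease to $|\Delta_t|$ tends to $\frac12>c_1$, so the unit step is accepted.

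Also $(s_t,y_t)\to-\rho(e_j,He_j)$, so $B_{t+1}\to\bar B$. The new iterates lie where $\phi$ is quadratic. The remaining claims follow from homogeneity and the openness of strict steps. ∎

Applying Lemma 2 successively, with each $\eta$ small enough, realizes any finite sequence of legal moves to any accuracy. It remains to find suitable moves.

### A.3 A single move

**Lemma 3.** *There is a small $c>0$, depending only on $c_1$, such that the following holds for $\epsilon\le c$. Take a rest state at $\sigma=\pm$ and a probe $a$. Put $p=p(a)$, $\gamma=a_4+g^Tp$ and $m=(1+\epsilon^2\|p\|^2)^{-1}$. Assume*
$$\begin{gathered}\|k\|\le c,\qquad V_{11}\|X\|\le c,\qquad V_{11}\ge\max(V_{22},1/c),\\ (1+\|g\|)\,(V_{11}|\gamma|+|V_{12}|)\le cV_{22}.\end{gathered}\tag{7}$$
*Then the move is legal and ends at $-\sigma$. For some $\mu=\epsilon^2m+O(1/V_{11})$, its result satisfies*
$$\begin{aligned}
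X'&=(I-\mu pp^T)X(I-\mu pp^T),\\
k'&=k+\mu\big(\sigma-k^Tp+O(1/V_{11})\big)p+O(\|X\|),\\
g'&=g-\mu\gamma p+O(|\gamma|\,\|X\|),\\
V_{12}'&=V_{12}+m\gamma\big[(1-m)\sigma+(1+m)k^Tp\big]+O(|\gamma|/V_{11}),
\end{aligned}\tag{8}$$
*together with $1\le V'_{11}-V_{11}\le3$ and $0\le V'_{22}-V_{22}\le3\gamma^2$. The implied constants are absolute.*

*Proof.* Let $j=-\sigma$. By (7), $|V_{12}|\le cV_{22}\le cV_{11}$ and $|\gamma|\le c$. Suppose $r_1=j+O(c)$ and $|r_2|\le2|\gamma|$. Cramer's rule shows that $\xi=V^{-1}r$ satisfies
$$\xi_1=\frac{j+O(c)}{V_{11}},\qquad (1+\|g\|)|\xi_2|=\frac{O(c)}{V_{11}}.\tag{9}$$
For such a $\xi$, all multipliers in (6) are positive.

We have $\Gamma a=(j+k^Tp,\gamma)$ and $\Gamma e_j=(2j,0)$. So (5) and (9) give $\theta=(2+O(c))/V_{11}$. Estimate (9) also applies to $r=\Gamma(a-\theta e_j)$, so the first step is strict.

Apply Lemma 1 with $\hat s=(1-\theta,\epsilon p)$. The new value of $\Gamma e_j$ is
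$$r'=(2j,0)-\big(m+O(1/V_{11})\big)r=\big(j+O(c),\,-\gamma(1+O(c))\big).$$
The bounds (7) persist with $O(c)$ in place of $c$. Hence the second coefficient is $\theta'=(1+O(c))/V_{11}$, and (9) applies to $(1-\theta')r'$. So the second step is strict too.

The second update is along $e_j$, for which $\hat s=(1,0)$. It changes $k$ by $O(\|X\|)$ and $g$ by $O(|\gamma|\|X\|)$. Combining the two updates gives the claims, with $\mu=\epsilon^2/((1-\theta)^2+\epsilon^2\|p\|^2)$. ∎

We now fix $c$, and then fix $\epsilon$ sufficiently small relative to $c$. Below, the constants in $O(\epsilon)$ and $O(\epsilon^2)$ are absolute. Other constants may depend on $\epsilon$.

### A.4 Accumulating curvature

A *target* is a vector $G=(-\beta,0,R)$ with $0<\beta\le1$ and $R\ge0$. A *round* with target $G$ consists of three moves, with probes proportional to
$$Re_1+\beta e_3,\qquad e_2,\qquad(1-\omega\beta)e_1+\beta e_4 .$$
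Each satisfies $a_4+G^Tp(a)=0$, so $\gamma=(g-G)^Tp(a)$. The three vectors $p(a)$ are proportional to $(R,0,\beta)$, $(0,1,0)$ and $(1,\omega\beta,0)$, and therefore span $\mathbb R^3$.

Let $M=M(G)$ be the product, in order of application, of the three matrices $I-\epsilon^2mpp^T$. Each factor strictly shortens every vector that it does not fix, so $\|M\|<1$. Also $M=I+O(\epsilon^2)$.

Since a round has an odd number of moves, it reverses $\sigma$. By (8), it maps $k$ to $Mk+\sigma h(G)+O(1/V_{11})$, for a smooth function $h=O(\epsilon^2)$. Put $\bar k(G)=-(I+M)^{-1}h=O(\epsilon^2)$. While (7) holds, a round acts as follows:
$$\begin{aligned}
k-\sigma\bar k&\ \mapsto\ M(k-\sigma\bar k)+O(1/V_{11}),\\
g-G&\ \mapsto\ \big(M+O(1/V_{11})\big)(g-G),\\
\|X'\|&\le\big(\|M\|+O(1/V_{11})\big)^2\|X\|.
\end{aligned}\tag{10}$$

Call a rest state at $\pm$ *close to $G$* if
$$\begin{gathered}\|k\|<c/4,\qquad V_{11}\|X\|<c/4,\qquad V_{11}>\max(V_{22},n_G),\\ (2+\|G\|)\big(V_{11}\|g-G\|+|V_{12}|\big)<cV_{22}/4 ,\end{gathered}$$
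where $n_G$ is given by the next lemma. A quantity is *negligible* if it is exponentially small in $n$.

**Lemma 4 (Fixed target).** *There are $n_G$ and $C_G$, locally bounded in $G$, such that rounds with target $G$ are legal forever from any state close to $G$. After $n$ rounds:*

- *$3n\le V_{11}\le9n+O(1)$;*
- *$X$ and $g-G$ are negligible;*
- *$k=\sigma\bar k(G)+O(1/n)$.*

*The entries $V_{12}$ and $V_{22}$ converge. Each changes by at most $C_G$ times the initial value of $\|g-G\|$.*

*Proof.* Take $n_G$ large and argue by induction. By (10), $\|X\|$ and $\|g-G\|$ contract by a fixed factor in each round, while $V_{11}$ grows by at most 9. So $V_{11}\|X\|$ and $V_{11}\|g-G\|$ never exceed twice their initial values.

Summing (8) gives $C_G$, and we take $n_G\ge C_G$. Also $\|k\|\le c/4+O(\epsilon^2)+O(1/n_G)<c$. Thus (7) is preserved, and the estimates follow from (10). ∎

Fix a starting state. A triple $(G,v_{12},v_{22})$ is *reachable* if finitely many legal moves lead to a state close to $G$ whose limits in Lemma 4 are $v_{12}$ and $v_{22}$.

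The next lemma lets us change $g$ by a large amount while $V_{12}$ and $V_{22}$ hardly move. By (4), this creates large false curvature.

**Lemma 5 (Moving target).** *Let $(G,v_{12},v_{22})$ be reachable, and let $G'$ be a target with*
$$\big(2+\max(\|G\|,\|G'\|)\big)|v_{12}|<cv_{22}/8 .$$
*Then $(G',v'_{12},v'_{22})$ is reachable with $(v'_{12},v'_{22})$ arbitrarily close to $(v_{12},v_{22})$.*

*Proof.* On the segment $[G,G']$, we have $\|M\|<q<1$ for some $q$. By subdividing, it suffices to treat $\|G'-G\|\le\delta$. Here $\delta$ may depend on the original segment and on a lower bound for $v_{22}$, which never decreases.

First make $n$ rounds with target $G$. Then make $n$ rounds with targets $G_i=G+i(G'-G)/n$, for $0\le i<n$. During these, $3n\le V_{11}\le18n+O(1)$.

Let $E_i=g-G_i$ at the start of round $i$. While (7) holds, (10) gives $k=\sigma\bar k(G_i)+O(1/n)$ and
$$E_{i+1}=\big(M(G_i)+O(1/n)\big)E_i-(G'-G)/n .$$
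Thus $V_{11}\|E_i\|\le C\delta$ for large $n$, where $C$ depends only on the segment. Subtracting the slowly varying fixed point of this recursion gives
$$E_i=-\tfrac1n\big(I-M(G_i)\big)^{-1}(G'-G)+O(q^i/n+n^{-2}).$$
Insert these expressions for $k$ and $E_i$ into (8). Round $i$ changes $V_{12}$ by
$$(-1)^i\Psi(G_i)/n+O(q^i/n+n^{-2}),$$
where $\Psi$ is smooth and, up to sign, independent of $n$. Pairing consecutive rounds shows that every partial sum is $O(1/n)$. The total change in $V_{22}$ is also $O(1/n)$.

Choose $\delta$ so that $(2+\|G_i\|)C\delta<cv_{22}/16$ on the segment. For large $n$, induction shows that (7) holds throughout and that the final state is close to $G'$. By Lemma 4, the further changes in $V_{12}$ and $V_{22}$ are $O(1/n)$. ∎

### A.5 A slow step

From now on, $m=(1+\epsilon^2)^{-1}$ and $G^\circ=(-1/(2\omega),0,0)$.

**Lemma 6.** *Let $(G^\circ,v_{12},v_{22})$ be reachable. Let $R\ge2$ and $\sigma_0=\pm1$ satisfy*
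$$(R+3)|v_{12}|<cv_{22}/8,\qquad \sigma_0v_{12}\le0 .\tag{11}$$
*Then we can go on to reach $(G^\circ,v'_{12},v'_{22})$, with $(v'_{12},v'_{22})$ arbitrarily close to*
$$\big(v_{12}+\sigma_0m(1-m)R,\ \ v_{22}+m(1+m)R^2\big).\tag{12}$$
*The moves used include a step $e_3\to\theta e_3$ with $\theta/(1-\theta)$ arbitrarily close to $mR^2/v_{22}$. The new pair again satisfies the first inequality in (11).*

*Proof.* The last claim follows from $(R+3)m(1-m)R\le3\epsilon^2R^2<cR^2/8$.

Choose a small $\tau>0$. By Lemma 5, we can reach the target $G=(-\tau R,0,R)$ with limits within $\tau$ of $(v_{12},v_{22})$. Make $n$ rounds there. We let $n\to\infty$ with $\tau$ fixed, and the constants in $O(\tau)$ do not depend on $\tau$ or $n$. Throughout the rest of the proof, $3n\le V_{11}\le22n$ and $X$ is negligible.

At present $k=O(\epsilon^2)$. Also $k_3=O(\tau)$, because $2\bar k=(I-M)\bar k-h$ is a bounded combination of three vectors $p(a)$ whose third entries are $O(\tau)$.

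*Step 1: making $g_1$ vanish.* Make $n$ moves with probes proportional to $e_1+\tau_ie_3$, where $\tau_i$ decreases linearly from $\tau$ to $0$. Then make $n$ or $n+1$ moves with probe $e_1$, so as to finish at $\sigma=\sigma_0$.

The quantity $g_1+\tau_ig_3=(1+\tau_i)\gamma$ starts negligible. By (8), each move contracts it by a factor of at most $1-\epsilon^2/2$. Each change of $\tau_i$ adds $O(\tau/n)$ to it. So $\gamma=O(\tau/n)$, and $g$, $V_{12}$ and $V_{22}$ change by $O(\tau)$ in total.

Up to negligible errors, $g_2$ and $k_2$ are constant, and the increment of $k_3$ is $\tau_i$ times that of $k_1$. Each move multiplies
$$k_1+\sigma\frac{1-m}{1+m}$$
by $m$ and adds $O(\tau)$. So $k_1=O(\epsilon^2)+O(\tau)$, and summation by parts gives $k_3=O(\tau)$.

By induction, (7) holds throughout. At the end, $g_1$ and $g_2$ are negligible, $g_3=R+O(\tau)$, and $\sigma k_1<0$.

In Steps 2 and 3 we omit negligible terms and write $R$ for $g_3$. This changes the final formulas by $O(\tau)$. Put $j=-\sigma$.

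*Step 2: the slow step.* Use the probe $e_3$, for which $r=\Gamma e_3=(j+k_3,R)$. We have $V^{-1}=\operatorname{diag}(0,1/V_{22})+O(1/n)$, and the second row of $\Gamma$ is $w\mapsto w_4+Rw_3$. So (5), with index 3, gives
$$\frac{\theta}{1-\theta}=\frac{mR^2}{V_{22}}+O(1/n),\qquad \nu_i=\theta\Big(1-\frac{\delta_{i4}}{mR}\Big)+O(1/n)>0\quad(i\ne3).$$
This is a legal one-step move. Its result $B'$ has $\Gamma'=\Gamma-mre_3^TH$ and $V'=V+mrr^T$. In particular, $g'=(0,0,mR)$ and $k'=k+O(\epsilon^2)$.

*Step 3: returning to a duplicated coordinate.* We claim that, for the matrix $B'$, the steps from both $w=e_1$ and $w=e_j$ to the axis of $e_j$ are strict. Put
$$J=\frac{m^2R^2}{V'_{22}},\qquad \pi=m-J=\frac{mV_{22}}{V'_{22}}\in(0,1),\qquad \chi=k_3-\frac{RV_{12}}{V_{22}}.$$
By (11), $j\chi\le O(\tau)$.

We have $\Gamma'e_1=(j+k_1,0)-mr$ and $\Gamma'e_j=(2j,0)-mr$. Both have second entry $-mR$. So in both cases (5) gives $\theta=J/(1+J)+O(1/n)$, and $\xi_2<0$.

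The coefficients $\delta_{i4}+g'^Tp_i$ in (6) are $0,0,mR,1$. It therefore suffices to bound $nj\xi_1$ below by a positive constant. By Cramer's rule,
$$\xi_1=\frac{L(w-\theta e_j)}{V_{11}+O(1)},\qquad L=\Gamma'_1-\frac{V'_{12}}{V'_{22}}\,\Gamma'_2,$$
where $\Gamma'_1$ and $\Gamma'_2$ are the rows of $\Gamma'$. Substitution gives
$$L(e_1)=j+k_1-\pi(j+\chi),\qquad L(e_j)=2j-\pi(j+\chi).$$
Thus $jL(e_j)\ge1-O(\tau)$. Since $jk_1>0$, we also get
$$(1+J)\,jL(e_1-\theta e_j)=(1+J)(1+jk_1)-2J-\pi(1+j\chi)+O(1/n)\ge1-m-O(\tau).$$
For small $\tau$, this proves the claim.

Now use the probe $(1-\eta)e_3+\eta e_1$. Since $(B'-H)e_3=0$, its inner solution and multipliers are $\eta$ times those for $e_1$. As $\eta\to0$, the step direction tends to $e_3$, so the updated matrix tends to $B'$. By the claim, the move is legal for small $\eta$.

Choose $\eta$ so that the result differs negligibly from the update of $B'$ along $e_j$. With $r'=(2j,0)-mr$, the new matrix $V$ is $V+mrr^T+r'r'^T$. This gives (12) up to $O(\tau)$.

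*Step 4: returning to $G^\circ$.* Repeat Step 1 with $\tau_i$ increasing from $0$ to $\tau$, followed by $n$ moves with $\tau_i=\tau$. The same estimates apply. We end with $g$ negligibly different from a target $(-\tau R',0,R')$, where $R'=mR+O(\tau)$. For large $n$, the state is close to this target. Lemmas 4 and 5 complete the proof. ∎

Fix a large $v_0$. Let $\mathcal U$ be the set of rest states close to $G^\circ$ that satisfy
$$|V_{12}|+C_{G^\circ}\|g-G^\circ\|<1,\qquad V_{22}>v_0 .$$
This set is open among the rest states at $\pm$.

**Proposition 1.** *From any state in $\mathcal U$ with $V_{22}=v$, finitely many legal moves lead to a state in $\mathcal U$ with $V_{22}>2v$. They include a step $e_3\to\theta e_3$ with $\theta/(1-\theta)>\sqrt v/2$.*

*Proof.* Lemma 4 gives a reachable triple with $|v_{12}|<1$ and $v_{22}\ge v$. Put $R=v_{22}^{3/4}$, and choose $\sigma_0$ with $\sigma_0v_{12}\le0$. For large $v_0$, (11) holds and $m(1-m)R>2$.

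Lemma 6 gives the slow step, and the new value of $v_{12}$ has sign $\sigma_0$. Apply Lemma 6 again, with the same $R$ and the sign $-\sigma_0$. The two changes in $v_{12}$ cancel to any desired accuracy, and $v_{22}$ more than doubles. Further rounds with target $G^\circ$ then enter $\mathcal U$. ∎

### A.6 Entering the cycle

**Lemma 7.** *There are positive weights $\Lambda\in\mathcal T$, a nonzero $w_0\ge0$, and vectors $b_0,\dots,b_3\in\mathcal T$ with positive entries such that the following holds. Put*
$$D=\operatorname{diag}(\lambda_i^2),\qquad D'=D-\frac{Dw_0w_0^TD}{1+w_0^TDw_0},\qquad B^\circ=D'+\tfrac12\sum_{t=0}^3b_tb_t^T .$$
*From $e_3$, with any matrix near $B^\circ$, the method for the quadratic makes two strict steps and stalls with rest state in $\mathcal U$. Moreover $B^\circ e_3>0$, $b_0>Dw_0$, $b_0^Tw_0<1$ and $\|Zw_0\|<\frac12$.*

*Proof.* Let $N$ have columns $\frac12(e_+-e_-)$ and $e_4-\omega(e_1+e_2)+\frac\epsilon2(e_++e_-)$. These span $\ker Z$. For any matrix (4), we have $\Gamma N=I$ and $N^TB=V^{-1}\Gamma$.

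Take $\lambda_1$ small and $\lambda_+$ much smaller. Put $\lambda_-=\lambda_+$, $\lambda_2=\epsilon\lambda_+/\omega$, $\lambda_3=\lambda_1$ and $\lambda_4=\omega\lambda_1$. Then $N^T\Lambda=0$, so $\Lambda\in\mathcal T$. The coordinates (4) of $D$ satisfy
$$V^{-1}=\operatorname{diag}\big(\tfrac12\lambda_+^2,\ 2\omega^2\lambda_1^2+\tfrac32\epsilon^2\lambda_+^2\big),\qquad k=0,\qquad \Gamma e_3=0,$$
$$\kappa=(0,\ \epsilon V_{22}/V_{11}),\qquad \|g-G^\circ\|=O(\epsilon)V_{22}/V_{11}.$$
Consider the matrix $\bar B=H+\Gamma^TV^{-1}\Gamma$. It is a rest state at 3 with $X=0$. Since $V^{-1}\Gamma e_-=(-1,\epsilon)/V_{11}$, (6) shows that $e_-\to\theta'e_-$ is strict. The update along $e_-$ preserves $k$, $g$ and $X$, and gives $|V_{12}|=\kappa_2$. For our choice of weights, its result lies in $\mathcal U$.

Now put $w_0=\eta(e_++e_3)$. Define $B^\circ$ by replacing the block $\hat D'$ in the representation (4) of $D'$ by $I$. Then $B^\circ\to\bar B$ as $\eta\to0$.

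The vector $N^TB^\circ e_3=N^TD'e_3$ equals $-\eta'(1,\epsilon)$, with $0<\eta'=O(\eta^2)$. For $w=e_3$ and $j=-$, (5) gives $0<\theta\le2\eta'$, and so
$$\xi=-\eta'\big[(1,\epsilon)+O(1/V_{11})\big].$$
By (6), the step $e_3\to\theta e_-$ is strict. As $\eta\to0$, the updated matrix tends to $\bar B$. So for small $\eta$ the second step is strict and ends in $\mathcal U$. This persists for matrices near $B^\circ$.

Finally, let $u_0,\dots,u_3$ be an orthonormal basis of $\mathbb R^4$ whose first entries all equal $\frac12$. Put $b_t=\sqrt2\,Z^T(I-\hat D')^{1/2}u_t$. Then $B^\circ$ has the stated form. The $b_t$ are positive, because $Z^Tu_t\ge(\frac12-\epsilon)\mathbf 1$ and $\hat D'$ is small. The remaining inequalities hold for small $\eta$. ∎

**Proof of Theorem 2.** Start from $(e_3,B^\circ)$ with $\phi=\frac12\|z\|^2$. By Lemma 7, the run stalls with rest state in $\mathcal U$. Apply Proposition 1 repeatedly, realizing its moves by Lemma 2.

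Choose the $i$-th bump with $C^{i+3}$ norm at most $2^{-i-2}$. Choose it also so that the new multipliers are at most 1, and the new iterates and the errors in the matrices are at most $2^{-i}$. The limiting function $\phi$ is $C^\infty$ and strongly convex, with bounded second and third derivatives. It has $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=I$.

Apply (3) with weights $\mathbf 1\in\mathcal T$. The loss then satisfies C​NSC-$\mathcal T$. A minimizer of (3) must have $Zw=0$ and $w\ge0$. Since $\mathbf 1^Tw$ is an entry of $Zw$, the unique minimizer is $w^*=0$.

Every step decreases $\phi(Zw)$ strictly, so $Zs_t\ne0$ and $y_t^Ts_t>0$. This proves (a).

At the slow steps, $w_{t+1}=\theta_tw_t$ with $\theta_t\to1$. By (5), $(B_t)_{33}=H_{33}/(1-\theta_t)$. Also $f(w_t)=\frac12\|Zw_t\|^2$ at every iterate. This proves (b).

At the successive returns to $\mathcal U$, the matrix $\Gamma$ is bounded, $X\to0$ and $V^{-1}\to0$. So $B_t\to H$ along these times. Restarting the method at these times gives the last assertion. ∎

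## B Proof of Theorem 1

We add five variables $x=(x_0,\dots,x_4)$, each with weight 1, and write $W=(w,x)$. By Appendix A.1, it suffices to start from $B_0=\operatorname{diag}(D,I)$. We prescribe five steps that set $x$ to zero and turn the $w$-block of the matrix into approximately $B^\circ$.

**a. Points and gradients.** Let $\rho>0$ be small. For $0\le t\le4$, let $W_t$ have $x_i=\rho^i$ for $i\ge t$ and $x_i=0$ for $i<t$. Its $w$-part is $w_0$ if $t=0$, and zero otherwise.

Put $b_4=-\sqrt\rho\,e_3$, which lies in $\mathcal T$. At $W_t$, prescribe the value $\frac32\rho^{2t}$ and the gradient
$$h_t=\rho^t\big(b_t;\ \underbrace{2,\dots,2}_{t+1},0,\dots,0\big),$$
except that the entry 2 in $h_0$ is replaced by $2-b_0^Tw_0$. Then $h_t^TW_t=2\rho^{2t}$ for all $t\le4$. Near the origin we use
$$F_0(W)=\tfrac12\|Zw\|^2+\tfrac12\|x\|^2+\rho^{17/4}\,\mathbf 1^Tx .$$

**b. The method follows these points.** The step from $W_0$ to $W_1$ has multipliers $(b_0-Dw_0;\ 1-b_0^Tw_0,0,0,0,0)\ge0$. So it solves the inner problem. It changes the $w$-block to $D'+\frac12b_0b_0^T+O(\rho)$.

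By induction on $t\ge1$, the columns of $B_t$ for $x_i$ with $i>t$ are those of the identity. The column for $x_t$ differs from that of the identity by $O(\rho)$.

For $t=1,2,3$, the step to $W_{t+1}$ therefore has positive multipliers on $w$ and on $x_0,\dots,x_t$, and zero multipliers elsewhere. So it solves the inner problem. It adds $\frac12b_tb_t^T+O(\rho)$ to the $w$-block.

For $t=4$, since $B^\circ e_3>0$, the optimality conditions give
$$W_5=\big(\rho^{9/2}(1/B^\circ_{33}+o(1))\,e_3,\ 0\big).$$
With the gradient $\nabla F_0(W_5)$, this step changes the $w$-block by $O(\rho)$. Thus $B_5$ is bounded as $\rho\to0$, and its $w$-block is $B^\circ+O(\rho)$.

In all five steps, the ratio of the decrease to $|\Delta_t|$ tends to $\frac34$. So the unit steps are accepted.

**c. A loss with these data exists.** The prescribed tangent planes are $P_t(W)=h_t^TW-\frac12\rho^{2t}$. At $W_t$ we have $P_i<0$ for $i<t$, and $P_i=O(\rho^{2t+1})$ for $i>t$. Also $F_0(W_t)<\rho^{2t}$. So $P_t$ is strictly the largest of these six functions at $W_t$.

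On the set $\{x=0,\ \|Zw\|\le2\|ZW_5^{w}\|\}$, where $W_5^w$ is the $w$-part of $W_5$, all $P_t$ are negative and $F_0\ge0$.

All six functions depend only on $(Zw,x)$. In these coordinates, add to each $P_t$ a small positive multiple of the squared distance to $W_t$, preserving the strict inequalities. Let $F$ be the regularized maximum of the six functions, obtained by convolving $\max:\mathbb R^6\to\mathbb R$ with an even mollifier of small support.

The regularized maximum is smooth, convex and nondecreasing, and it commutes with adding a common term to its arguments. Hence $F$ is strongly convex in $(Zw,x)$. It has the prescribed values and gradients. It equals $F_0$ near the set above, and also outside a compact set in these coordinates.

**d. The rest of the run.** Continue from $W_5$ as in the proof of Theorem 2, using Lemma 7 for the first two steps. Add the bumps to $F$ as functions of $Zw$, small enough to preserve strong convexity. They vanish near $W_0,\dots,W_5$.

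While $x=0$, the $w$-block obeys the six-dimensional update (2). So we only need to check that $x$ stays zero.

For $t\ge5$, the $x$-part of $y_t$ vanishes, so the diagonal entries of $B_t$ indexed by $x$ do not increase. The Armijo rule for the six-dimensional run gives
$$s_t^TB_ts_t\le-\Delta_t\le F(W_5)/c_1=O(\rho^9).$$
By the Cauchy–Schwarz inequality, the multipliers of $x$ equal $\rho^{17/4}+O(\rho^{9/2})$, uniformly in $t$. They are positive for small $\rho$, so $x$ stays zero.

All multipliers of the run are bounded, so the reduction (3) applies. Since $\Lambda\in\mathcal T$, the resulting loss is a strongly convex function of $(Zw,x)\in\mathbb R^9$ with bounded second and third derivatives. It therefore satisfies CNSC with a two-dimensional nullspace. Uniqueness of the minimizer and conclusions (a) and (b) follow as in Theorem 2. ∎
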